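\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ND}{\mathrm{N}}
\newcommand{\eff}{\mathcal{C}(1\to2)}

\title{Confidence Sets for Causal Effects from a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear Gaussian causal model with equal error variances, the observational distribution determines both the direction and the size of a causal effect. For two variables, Strieder, Freidling, Haffner and Drton gave an explicit asymptotic confidence set that allows for uncertainty about both. Its validity has so far been deduced from the large-sample theory of likelihood ratio tests on submanifolds. We give a short proof that does without this theory. The residual sum of squares splits into three terms, which are independent and exactly chi-square distributed at every sample size $n\ge2$. The test statistics, their null distributions and the endpoints of the confidence set can all be read off from this decomposition. The argument also gives the exact coverage probability, as well as the companion theorem on split likelihood ratios.
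\end{abstract}

\section{Introduction}\label{sec:intro}

Whether one variable drives another, and how strongly, must often be judged from a single observational sample. For linear Gaussian equations with a common error variance this is possible in principle, because the joint distribution determines the causal graph \citep{PB14}. A confidence statement then has to guard against a wrong direction as well as a wrong coefficient. \citet{SFHD21} obtained such statements for two variables by inverting likelihood ratio tests. Their main result, Theorem~1, shows that the resulting set has the desired asymptotic level and describes it in closed form. Their Theorem~2 is the analogue for the split likelihood ratio of \citet{WRB20}.

The original argument has three parts: evaluating two likelihood ratio statistics, finding their limit laws, and solving a quadratic inequality. The depth lies in the second part. The null hypotheses are viewed as submanifolds of the positive definite cone, and the limits are taken from the general theorem that goes back to \citet{Wilks38}; see also \citet{Drton09}. That theorem rests on consistency of constrained maximum likelihood estimators, a quadratic expansion of the log-likelihood, the central limit theorem and approximation by tangent spaces. The extensions to more variables by \citet{SD23,SD24} follow the same route, after checking the rank of a Jacobian matrix. We know of no earlier proof that avoids this theory.

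In this article we derive all three parts from the identity
\[
a^2+b^2+z^2=2ab+(a-b)^2+z^2 .
\]
Here $a$ is the length of the first data column, $b$ is the length of the residual from regressing the second column on the first, and $z$ measures the distance between the fitted and the hypothesized slope. The likelihood ratio compares the whole sum with the term $2ab$. Under the null hypothesis, the terms on the right are, up to a common scale, independent chi-square variables with $2n-2$, $1$ and $1$ degrees of freedom. Both tests are therefore ordinary $F$-tests, and the passage to the limit needs only Chebyshev's inequality. Section~\ref{sec:background} fixes notation and Section~\ref{sec:bivariate} contains the complete proof.

The distributional ingredients are classical, although we prove everything we need about them. The joint law of $(a,b,z)$ is the bivariate case of the decomposition of \citet{Bartlett33}. The law of $2ab$ is known from the study of the generalized variance \citep{Wilks32,Anderson03}. For a nonzero effect, the test is the sphericity test of \citet{Mauchly40} applied to the hypothesized errors, and Mauchly found its exact bivariate null distribution. The symmetrization that handles $(a-b)^2$ is a form of the Cauchy--Schl\"omilch substitution \citep{AGJMPV10}, which also underlies the chi-square property of the inverse Gaussian distribution \citep{Shuster68}. Our contribution is to assemble these facts into one decomposition that treats zero and nonzero effects together and proves the whole theorem.

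\section{Background}\label{sec:background}

We begin with the models, the target parameter and the test statistics, all as in \citet{SFHD21}.

\subsection{Structural Equation Models}

Let $\epsilon_1,\epsilon_2$ be independent $\ND(0,\sigma^2)$ errors. The two candidate models are
\begin{align*}
\text{(M1)}\qquad &X_1=\epsilon_1, &&X_2=\beta X_1+\epsilon_2,\\
\text{(M2)}\qquad &X_2=\epsilon_2, &&X_1=\beta X_2+\epsilon_1,
\end{align*}
where $\beta\in\R$ and $\sigma^2>0$ are unknown. Write $\M$ for the set of positive definite $2\times2$ matrices.

If unequal error variances are allowed, then every $\Sigma\in\M$ arises from the equations (M1): take $\beta=\Sigma_{12}/\Sigma_{11}$ and error variances $\Sigma_{11}$ and $\det(\Sigma)/\Sigma_{11}$. Hence, with equal variances, model (M$j$) corresponds to
\[
\M_{rj}=\{\Sigma\in\M:\Sigma_{jj}^2=\det(\Sigma)\},\qquad j=1,2.
\]
We put $\M_r=\M_{r1}\cup\M_{r2}$.

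\subsection{Total Causal Effect}

The effect $\eff$ of $X_1$ on $X_2$ is $\beta$ in (M1) and $0$ in (M2). The two models share only the matrices $\sigma^2I_2$, where both give the value $0$, so the effect is a function of $\Sigma\in\M_r$. Let $\Theta_0^{(\psi)}$ be the set of $\Sigma\in\M_r$ with effect $\psi$. For $\psi\ne0$ this is model (M1) with $\beta=\psi$. For $\psi=0$ it is all of model (M2).

\subsection{Gaussian Likelihood}

The data are $n\ge2$ independent draws from $\ND(0,\Sigma)$. Let $x_1,x_2\in\R^n$ hold the observed values of $X_1$ and $X_2$, and set $\hat\Sigma_{ij}=\langle x_i,x_j\rangle/n$. The two vectors are linearly independent almost surely, and we work on this event. With $\ell_n$ denoting the log-likelihood, the value $\psi$ is tested by means of
\[
\lambda_n^{(\psi)}=2\Big(\sup_{\Sigma\in\M}\ell_n(\Sigma)-\sup_{\Sigma\in\Theta_0^{(\psi)}}\ell_n(\Sigma)\Big).
\]

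\section{Bivariate Case}\label{sec:bivariate}

We first establish the decomposition and then read off the two theorems.

\subsection{Decomposition of the Sum of Squares}

Regress $x_2$ on $x_1$, with slope $\hat\beta=\hat\Sigma_{12}/\hat\Sigma_{11}$, and define
\[
a=\|x_1\|,\qquad b=\|x_2-\hat\beta x_1\|,\qquad z_\psi=a(\hat\beta-\psi).
\]
Then $a^2=n\hat\Sigma_{11}$ and $ab=n\det(\hat\Sigma)^{1/2}$. By Pythagoras, $\|x_2-\psi x_1\|^2=b^2+z_\psi^2$. The residual sum of squares of (M1) at $\beta=\psi$ is therefore
\begin{equation}\label{eq:anova}
R(\psi):=a^2+b^2+z_\psi^2=2ab+(a-b)^2+z_\psi^2 .
\end{equation}
A prime, as in $a'$, $b'$ and $R'$, will indicate that $x_1$ and $x_2$ have been exchanged.

\begin{lemma}\label{lem:chi}
Under \textup{(M1)} with $\beta=\psi$ and $\sigma=1$, the variables $2ab$, $(a-b)^2$ and $z_\psi^2$ are independent, with distributions $\chi^2_{2n-2}$, $\chi^2_1$ and $\chi^2_1$.
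\end{lemma}

\begin{proof}
The vectors $x_1$ and $x_2-\psi x_1$ are independent and standard normal. Condition on $x_1$ and expand $x_2-\psi x_1$ in an orthonormal basis that begins with $x_1/a$. Its first coordinate is $z_\psi$, and the other $n-1$ coordinates form a vector of length $b$. Hence $a^2\sim\chi^2_n$, $b^2\sim\chi^2_{n-1}$ and $z_\psi\sim\ND(0,1)$ are independent.

The density of $(a,b)$ at $(s,t)$ is thus proportional to $s^{n-1}t^{n-2}e^{-(s^2+t^2)/2}$. Sorting the pair changes neither $|a-b|$ nor $2ab$. The sorted pair has density on $\{s>t>0\}$ proportional to
\[
(s^{n-1}t^{n-2}+t^{n-1}s^{n-2})\,e^{-(s^2+t^2)/2}
=(s+t)\cdot e^{-(s-t)^2/2}\cdot(st)^{n-2}e^{-st}.
\]
The substitution $(u,v)=(s-t,2st)$ maps this region bijectively onto $(0,\infty)^2$, and its Jacobian $2(s+t)$ cancels the first factor. So $(|a-b|,2ab)$ has density proportional to $e^{-u^2/2}\cdot v^{n-2}e^{-v/2}$. This is the density of a half-normal variable and an independent $\chi^2_{2n-2}$ variable.
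\end{proof}

\subsection{Constrained Likelihood-Ratio Tests}

Parametrize $\M$ by the equations (M1) with error variances $\sigma^2\rho$ and $\sigma^2/\rho$, where $\rho>0$. Equal variances correspond to $\rho=1$. In these coordinates,
\[
\ell_n=-n\log(2\pi\sigma^2)-\frac{S}{2\sigma^2},\qquad S=\frac{a^2}{\rho}+\rho\,(b^2+z_\beta^2).
\]
The best value of $\sigma^2$ is $S/(2n)$, which gives
\begin{equation}\label{eq:profile}
\max_{\sigma^2}\ell_n=-n\log(\pi eS/n).
\end{equation}
It remains to minimize $S$. Over all of $\M$ we have $S\ge a^2/\rho+\rho b^2\ge2ab$, with equality at $\beta=\hat\beta$ and $\rho=a/b$.

\emph{Case $\psi\ne0$.} The hypothesis fixes $\rho=1$ and $\beta=\psi$, so $S=R(\psi)$. By \eqref{eq:anova} and \eqref{eq:profile},
\begin{equation}\label{eq:lampsi}
\lambda_n^{(\psi)}=2n\log\frac{R(\psi)}{2ab}=2n\log\Big(1+\frac{(a-b)^2+z_\psi^2}{2ab}\Big).
\end{equation}

\emph{Case $\psi=0$.} Exchange the two variables. The hypothesis now fixes $\rho=1$ and leaves the slope free. Minimizing over the slope removes the last term of \eqref{eq:anova}, so
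\begin{equation}\label{eq:lamzero}
\lambda_n^{(0)}=2n\log\frac{\min_\beta R'(\beta)}{2a'b'}=2n\log\Big(1+\frac{(a'-b')^2}{2a'b'}\Big).
\end{equation}

Neither statistic changes when the data are divided by $\sigma$. We may therefore apply Lemma~\ref{lem:chi}, in the second case to the exchanged variables. For every $\Sigma\in\Theta_0^{(\psi)}$ it gives
\begin{equation}\label{eq:law}
\lambda_n^{(\psi)}\stackrel{\mathcal D}{=}2n\log\Big(1+\frac{U_m}{V_n}\Big),
\qquad m=\begin{cases}2&\text{if }\psi\neq0,\\ 1&\text{if }\psi=0,\end{cases}
\end{equation}
where $U_m\sim\chi^2_m$ and $V_n\sim\chi^2_{2n-2}$ are independent.

To invert the tests, let $T\in\R$ and write $R(\psi)\le nT$ as $z_\psi^2\le nT-a^2-b^2$. Multiplication by $a^2/n^2$ shows that
\begin{equation}\label{eq:invert}
R(\psi)\le nT
\iff
(\hat\Sigma_{11}\psi-\hat\Sigma_{12})^2\le\hat\Sigma_{11}T-\hat\Sigma_{11}^2-\det(\hat\Sigma).
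\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{SFHD21}}]\label{thm:main}
Fix $\alpha\in(0,1)$, write $q_m$ for the $(1-\alpha)$-quantile of $\chi^2_m$, and put
\[
C=\{\psi\ne0:\lambda_n^{(\psi)}\le q_2\}\cup\{0:\lambda_n^{(0)}\le q_1\}.
\]
\textup{(i)} As $n\to\infty$, the probability $P_\Sigma(\eff\in C)$ tends to $1-\alpha$, uniformly in $\Sigma\in\M_r$.

\noindent\textup{(ii)} Let
\[
K=2\hat\Sigma_{11}\det(\hat\Sigma)^{1/2}e^{q_2/(2n)}-\hat\Sigma_{11}^2-\det(\hat\Sigma).
\]
If $K<0$, then $C$ has no nonzero element. If $K\ge0$, then
\[
C\setminus\{0\}=\left[\frac{\hat\Sigma_{12}-\sqrt K}{\hat\Sigma_{11}},\ \frac{\hat\Sigma_{12}+\sqrt K}{\hat\Sigma_{11}}\right]\setminus\{0\}.
\]
\end{theorem}

\begin{remark}
The uniformity in (i) goes beyond the original statement. In (ii) we have made explicit that the point $0$ is removed from the interval, since it is governed by its own test.
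\end{remark}

\begin{proof}
(i) Apply \eqref{eq:law} with $\psi$ equal to the true effect. This gives
\begin{equation}\label{eq:cover}
P_\Sigma(\eff\in C)=P\big(U_m\le t_nV_n\big),\qquad t_n=e^{q_m/(2n)}-1 .
\end{equation}
The variable $t_nV_n$ has mean $(2n-2)t_n\to q_m$ and variance $(4n-4)t_n^2\to0$. By Chebyshev's inequality it tends to $q_m$ in probability. Since $U_m$ has a continuous distribution function, \eqref{eq:cover} tends to $P(U_m\le q_m)=1-\alpha$. The convergence is uniform because \eqref{eq:cover} depends on $\Sigma$ only through $m\in\{1,2\}$.

(ii) By \eqref{eq:lampsi}, a nonzero $\psi$ lies in $C$ exactly when $R(\psi)\le nT$ with $T=2\det(\hat\Sigma)^{1/2}e^{q_2/(2n)}$. By \eqref{eq:invert}, this says that $(\hat\Sigma_{11}\psi-\hat\Sigma_{12})^2\le K$.
\end{proof}

The proof of the main theorem is now complete. The next two subsections record further consequences of the same formulas.

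\subsection{Split Likelihood Ratio Tests}

Let $\ell_0$ and $\hat\Sigma^0$ be the log-likelihood and the empirical covariance matrix of the first $k$ observations, where $1\le k<n$. Let $\tilde\Sigma^1\in\M$ be any estimate computed from the other observations. The split likelihood ratio set is
\[
C_{\mathrm{split}}=\Big\{\psi:\ \ell_0(\tilde\Sigma^1)-\sup_{\Sigma\in\Theta_0^{(\psi)}}\ell_0(\Sigma)\le\log(1/\alpha)\Big\}.
\]
It has coverage at least $1-\alpha$, by the following argument of \citet{WRB20}. If $\Sigma\in\M_r$ is the true matrix, the effect can be missed only when $\exp\{\ell_0(\tilde\Sigma^1)-\ell_0(\Sigma)\}>1/\alpha$. This ratio of densities has conditional mean one given $\tilde\Sigma^1$, so Markov's inequality bounds the probability by $\alpha$.

\begin{theorem}[{\citealp[Theorem~2]{SFHD21}}]\label{thm:split}
Fix $\alpha\in(0,1)$ and put
\[
T=2\alpha^{-1/k}\det(\tilde\Sigma^1)^{1/2}\exp\Big(\tfrac12\operatorname{tr}\big[(\tilde\Sigma^1)^{-1}\hat\Sigma^0\big]-1\Big),
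\qquad
G_j=\hat\Sigma^0_{jj}T-(\hat\Sigma^0_{jj})^2-\det(\hat\Sigma^0).
\]
\textup{(i)} A nonzero $\psi$ belongs to $C_{\mathrm{split}}$ exactly when $G_1\ge0$ and $\psi$ lies in the closed interval with endpoints $(\hat\Sigma^0_{12}\pm\sqrt{G_1})/\hat\Sigma^0_{11}$.

\noindent\textup{(ii)} Zero belongs to $C_{\mathrm{split}}$ exactly when $G_2\ge0$.
\end{theorem}

\begin{proof}
Use \eqref{eq:profile} and \eqref{eq:invert} for the first $k$ observations. These two formulas require only that the data columns be nonzero, so they also hold for $k=1$. The Gaussian density gives $\ell_0(\tilde\Sigma^1)-\log(1/\alpha)=-k\log(\pi eT)$. By \eqref{eq:profile}, a nonzero $\psi$ is thus accepted exactly when $R(\psi)\le kT$, and zero is accepted exactly when $R'(\beta)\le kT$ for some $\beta$. By \eqref{eq:invert}, the first condition is $(\hat\Sigma^0_{11}\psi-\hat\Sigma^0_{12})^2\le G_1$ and the second is $G_2\ge0$.
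\end{proof}

\subsection{Coverage in Finite Samples}

Formula \eqref{eq:cover} is exact for every $n\ge2$. For a nonzero effect it can be evaluated explicitly. Since $P(U_2>u)=e^{-u/2}$ and $q_2=-2\log\alpha$,
\[
P_\Sigma(\eff\in C)=1-\E\big[e^{-t_nV_n/2}\big]=1-(1+t_n)^{-(n-1)}=1-\alpha^{1-1/n}.
\]
For $\alpha=0.05$ and $n=100$ this is about $0.948$.\footnote{The simulated frequencies for nonzero effects in Table~1 of \citet{SFHD21} are $0.96$ to $0.97$, above both this value and the limit $0.95$ implied by their chi-square approximation. Our formula concerns the set $C$ exactly as defined, with an empty set counted as a failure to cover. We have not examined their implementation.}

By \eqref{eq:law}, each statistic is an increasing function of a variable with the $F_{m,2n-2}$ distribution. Let $F_{m,2n-2,1-\alpha}$ be its $(1-\alpha)$-quantile, and replace $q_m$ in Theorem~\ref{thm:main} by
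\[
2n\log\Big(1+\frac{m}{2n-2}\,F_{m,2n-2,1-\alpha}\Big),\qquad m=1,2.
\]
The resulting set has the same closed form, and its coverage is exactly $1-\alpha$ for every $n\ge2$ and every $\Sigma\in\M_r$.

\section{Higher Dimensions}

Our proof uses two features of the bivariate setting. First, the gap between the arithmetic and geometric means of the two residual sums of squares $a^2$ and $b^2$ is a single square. Second, a nonzero total effect is a single regression coefficient, whereas in a larger graph it is a sum of products along paths. We therefore make no claim to reprove the multivariate results of \citet{SD23,SD24}.

\section{Conclusion}

The confidence set of \citet{SFHD21} comes from inverting two $F$-tests. In the decomposition \eqref{eq:anova}, one degree of freedom tests the slope, one tests equality of the error variances, and the remaining $2n-2$ estimate the scale. Under a zero effect the slope of the reverse regression is free, so one tested degree of freedom drops out. This accounts for the two chi-square limits in the theorem. In the proof, one orthogonal change of basis and one substitution in the plane take the place of the general asymptotic theory of likelihood ratios.

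\begin{thebibliography}{99}

\bibitem[Amdeberhan et~al.(2010)]{AGJMPV10}
T.~Amdeberhan, M.~L. Glasser, M.~C. Jones, V.~H. Moll, R.~Posey, and D.~Varela.
The Cauchy--Schl\"omilch transformation. arXiv:1004.2445, 2010.

\bibitem[Anderson(2003)]{Anderson03}
T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

\bibitem[Bartlett(1933)]{Bartlett33}
M.~S. Bartlett. On the theory of statistical regression.
\emph{Proceedings of the Royal Society of Edinburgh}, 53:260--283, 1933.

\bibitem[Drton(2009)]{Drton09}
M.~Drton. Likelihood ratio tests and singularities.
\emph{Annals of Statistics}, 37:979--1012, 2009.

\bibitem[Mauchly(1940)]{Mauchly40}
J.~W. Mauchly. Significance test for sphericity of a normal $n$-variate distribution.
\emph{Annals of Mathematical Statistics}, 11:204--209, 1940.

\bibitem[Peters and B\"uhlmann(2014)]{PB14}
J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances.
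\emph{Biometrika}, 101:219--228, 2014.

\bibitem[Shuster(1968)]{Shuster68}
J.~Shuster. On the inverse Gaussian distribution function.
\emph{Journal of the American Statistical Association}, 63:1514--1516, 1968.

\bibitem[Strieder and Drton(2023)]{SD23}
D.~Strieder and M.~Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298, 2023.

\bibitem[Strieder and Drton(2024)]{SD24}
D.~Strieder and M.~Drton. Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328, 2024.

\bibitem[Strieder et~al.(2021)]{SFHD21}
D.~Strieder, T.~Freidling, S.~Haffner, and M.~Drton. Confidence in causal discovery with linear causal models.
In \emph{Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence}, 2021. arXiv:2106.05694.

\bibitem[Wasserman et~al.(2020)]{WRB20}
L.~Wasserman, A.~Ramdas, and S.~Balakrishnan. Universal inference.
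\emph{Proceedings of the National Academy of Sciences}, 117:16880--16890, 2020.

\bibitem[Wilks(1932)]{Wilks32}
S.~S. Wilks. Certain generalizations in the analysis of variance.
\emph{Biometrika}, 24:471--494, 1932.

\bibitem[Wilks(1938)]{Wilks38}
S.~S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses.
\emph{Annals of Mathematical Statistics}, 9:60--62, 1938.

\end{thebibliography}

\end{document}
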